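# What Marginal Independence Certifies: Uniformly Valid Causal Conclusions in Gaussian DAG Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian DAG models, no causal direction can be inferred from observational data with uniform error control, even under faithfulness. We determine how prior knowledge of marginal independence changes this. The setting is a linear Gaussian model without hidden variables, together with an arbitrary correct list of pairs that are not joined by a trek (NOTREKS information). A polynomial-time pruning rule marks some edges of the true graph as *certified*. At every faithful distribution, the rule decides exactly which directed edges, ancestral relations and non-ancestral relations can be verified with uniform error control. Moreover, all total effects of a variable have honest confidence intervals of length $O(n^{-1/2})$ there if and only if all its edges are certified. The procedures attaining these limits are valid in finite samples, including at unfaithful distributions. We also characterize the identified joint interventions. Two neighboring problems are coNP-complete: identification of a single effect, and certification of an edge from saturated instead of marginal independencies.

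**Keywords:** Causal discovery, marginal independence, prior knowledge, honest confidence sets, faithfulness

## 1 Introduction

Bleile, Lumpp and Drton (2026) propose to supply structure learning algorithms with pairs of variables that are known to be marginally independent, and to exclude every graph with a trek between such a pair. In their experiments this NOTREKS information improves recovery, especially of causal effects. Pointwise asymptotics cannot explain the improvement. Under faithfulness, a consistent score finds the Markov equivalence class without help, and all members of that class already satisfy the constraints.

We show that the information changes what can be concluded *with a bound on the probability of error*. Without it, every Gaussian distribution is a limit of faithful models with any causal order we like. Hence no sample supports a causal direction at a guaranteed level (Robins et al., 2003; Kelly and Mayo-Wilson, 2010). With it, some directions can be guaranteed, in ways that are not obvious. Consider

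$$
G:\quad a\to c_1\leftarrow x\to c_2\leftarrow b,
\qquad\text{known: } X_a\perp\!\!\!\perp X_{c_2},\quad X_b\perp\!\!\!\perp X_{c_1}. \tag{1}
$$

Neither statement mentions $x$. Suppose that a competing graph explains the distribution and places $c_1$ first among $x,c_1,c_2$. It must make $c_2$ a descendant of $c_1$. Since $c_1$ depends on $a$, this creates a forbidden trek between $a$ and $c_2$. Symmetrically, $c_2$ cannot come first, so $x$ causes both. If either statement is dropped, neither edge out of $x$ can be verified.

We solve this problem for every DAG and every correct set of pairs, assuming no hidden variables.

1. **A complete rule.** A pruning procedure finds all directed edges, ancestral relations and non-ancestral relations shared by the graphs that satisfy the information and can explain a given faithful distribution (Theorem 2).
2. **Interventions.** For a positive density, these graphs agree on the intervention on a set $A$ if and only if every edge between $A$ and its complement is certified (Theorem 4).
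3. **Statistical limits.** At a faithful Gaussian distribution, the relations found by the rule are verifiable with finite-sample error control. Any procedure with such control reports each remaining relation with probability at most its level, at every sample size (Theorem 6 and Corollary 7).
4. **Computational limits.** The analogous question for a single effect is coNP-complete. So is edge certification when the known zeros lie in the precision matrix instead of the covariance matrix (Theorem 5).

We then draw consequences for score-based search and for random graphs.

### 1.1 Related Work

Uniform guarantees in causal discovery are usually obtained by assuming that dependencies cannot nearly cancel (Zhang and Spirtes, 2003; Spirtes and Zhang, 2014). Strong faithfulness, the best-known such assumption, is very restrictive (Uhler et al., 2013). Another route is a model class in which the order is identifiable (Strieder and Drton, 2023; Wang, Kolar and Drton, 2026). Zhao (2026) studies how weak edges affect the length of honest intervals.

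Our statistical framework is not new. The impossibility argument is the closure argument of Robins et al. (2003) and Kelly and Mayo-Wilson (2010), and the notion of verifiability follows Genin and Kelly (2017). Our confidence set of graphs is an instance of test inversion, which Hourican and Quax (2026) also combine with background knowledge. These ideas reduce the question to an exponentially large family of graphs. Our contribution is to determine what that family has in common under NOTREKS information.

Complete rules for background knowledge (Meek, 1995), the corresponding identification theory (Perković, 2020), and hardness results with latent variables (Wang and Zhou, 2026) concern one Markov equivalence class. They therefore trust every conditional independence of the distribution. We trust only the supplied ones, so our competitors have different skeletons.

When the entire pattern of marginal independence is known, the compatible DAGs are well understood (Pearl and Wermuth, 1994; Textor et al., 2015; Markham et al., 2022). That work contains the basic observation that a variable depending on $b$ cannot cause a variable with no trek to $b$. To our knowledge, no complete rule was known for partial information combined with the conditional dependencies in the data.

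## 2 Preliminaries

### 2.1 Graphical Concepts

All DAGs have node set $V=[d]$. We write $\operatorname{pa},\operatorname{ch},\operatorname{an},\operatorname{de}$ for parents, children, ancestors and descendants, and extend them to sets by unions. Each node is its own ancestor and descendant. We write $u\sim_G v$ if $\operatorname{an}_G(u)\cap\operatorname{an}_G(v)\neq\emptyset$. For $u\ne v$, this means that there is a trek between them, or equivalently that they are d-connected given $\emptyset$.

We write $G\le D$ if every d-separation of $D$ holds in $G$. An edge $u\to v$ is *covered* if $\operatorname{pa}(v)=\operatorname{pa}(u)\cup\{u\}$. Reversing a covered edge preserves all d-separations. We use three standard facts.

- **(F1)** If $G\le D$, then nodes adjacent in $G$ are adjacent in $D$, and $u\sim_Gv$ implies $u\sim_Dv$.
- **(F2)** Any set of non-descendants of $v$ that contains $\operatorname{pa}(v)$ d-separates $v$ from its other non-descendants. Given a topological order of $D$, we have $G\le D$ if and only if the $D$-parents of each node d-separate it in $G$ from its other predecessors (Verma and Pearl, 1988).
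- **(F3)** If $G\le D$, there are DAGs $G=G_0\le G_1\le\dots\le G_m=D$ such that each step adds an edge or reverses a covered edge (Chickering, 2002, Theorem 4).

### 2.2 Structural Equation Models

A linear Gaussian structural equation model is a pair $(D,\Sigma)$, where $\Sigma$ is positive definite and $\mathcal N(0,\Sigma)$ is Markov to the DAG $D$. A distribution is *faithful* to $D$ if its conditional independencies are exactly the d-separations of $D$. Faithful covariance matrices are dense in the model of every DAG (Spirtes et al., 2000).

Let $\beta_{yx\cdot Z}$ be the coefficient of $X_x$ in the regression of $X_y$ on $(X_x,X_Z)$. Let $\sigma^2_{y\cdot Z}$ denote a residual variance and $\rho_{vw\cdot S}$ a partial correlation, and put $z_{vw\cdot S}=\operatorname{artanh}\rho_{vw\cdot S}$. The total effect of $x$ on $y\neq x$ is

$$
\theta_{xy}(D,\Sigma)=\begin{cases}0,&y\in Z,\\ \beta_{yx\cdot Z},&y\notin Z,\end{cases} \tag{2}
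$$

where $Z$ is any set of non-descendants of $x$ in $D$ that contains $\operatorname{pa}_D(x)$. We observe $n$ independent samples. Hats denote quantities computed from $\hat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$.

### 2.3 Marginal Independence and Honest Inference

As in Bleile et al. (2026), NOTREKS information is an undirected graph $H=(V,\mathcal I)$. A DAG $D$ is *feasible* if $u\not\sim_Dv$ for all $\{u,v\}\in\mathcal I$. We assume throughout that the true DAG is feasible. Let $\mathcal M_H$ be the set of models $(D,\Sigma)$ with $D$ feasible, and define

$$
\mathcal F(\Sigma)=\{D:(D,\Sigma)\in\mathcal M_H\},\qquad
\Theta_{xy}(\Sigma)=\{\theta_{xy}(D,\Sigma):D\in\mathcal F(\Sigma)\}.
$$

If $\Sigma$ is faithful to $G$, then $\mathcal F(\Sigma)$ equals

$$
\mathcal F(G,H)=\{D: D\text{ is feasible and }G\le D\}.
$$

By (F1), if $D\in\mathcal F(G,H)$, then the whole sequence in (F3) lies in $\mathcal F(G,H)$.

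A procedure reports claims about the true model. It is *honest* at level $\alpha$ if, under every faithful model in $\mathcal M_H$, it reports a false claim with probability at most $\alpha$. A confidence set is honest if the claim that it covers its target is. A claim is *verifiable* at $(G,\Sigma)$ if, for every $\alpha\in(0,1/2)$, some procedure is honest at level $\alpha$ for all $n$ and, for all large $n$, reports the claim with probability at least $1-\alpha$ under $\Sigma$.

## 3 Certified Edges

### 3.1 Characterization of Ancestral Relations

Fix a feasible DAG $G$. For $L\subseteq V$, let $N(L)$ be the set of nodes with an $H$-neighbor in $L$, and put

$$
R(L)=\{v: v\sim_Gb\text{ for some }b\in N(L)\}.
$$

These nodes are ruled out as common ancestors of $L$. The set $R(L)$ increases with $L$ and is closed under taking descendants in $G$.

**Definition 1 (Certified edge).** A set $C\subseteq\operatorname{ch}_G(x)$ is *self-supporting* if

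$$
C\subseteq R\big(\{x\}\cup\operatorname{de}_G(C)\big).
$$

A union of self-supporting sets is self-supporting, so there is a largest one, $C(x)$. We put $K(x)=\{x\}\cup\operatorname{de}_G(C(x))$. The edge $x\to c$ is *certified* if $c\in C(x)$.

To compute $C(x)$, start with $C=\operatorname{ch}_G(x)$ and delete nodes outside $R(\{x\}\cup\operatorname{de}_G(C))$ until none remain. By monotonicity, no node of $C(x)$ is ever deleted. Doing this for all $x$ takes $O(d^4)$ time.

In example (1), $\{c_1,c_2\}$ is self-supporting although neither singleton is. This is why the rule takes a largest fixed point and does not add one edge at a time.

**Theorem 2 (Soundness and completeness).** *Let $G$ be feasible and $x\in V$.*

1. *Every $D\in\mathcal F(G,H)$ satisfies $K(x)\subseteq\operatorname{de}_D(x)$ and $\operatorname{an}_D(x)\cap R(K(x))=\emptyset$.*
2. *There is $D_x\in\mathcal F(G,H)$ in which the descendants of $x$ are exactly $K(x)$ and every node outside $R(K(x))\cup\{x\}$ is a parent of $x$.*

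Thus a single competitor attains both bounds. All proofs are in Appendix A.

**Corollary 3.** *For feasible $G$ and $x\neq y$:*

1. *$x$ is an ancestor of $y$ in every $D\in\mathcal F(G,H)$ if and only if $y\in K(x)$.*
2. *$y$ is an ancestor of $x$ in no such $D$ if and only if $y\in R(K(x))$. The same holds with "parent" in place of "ancestor".*
3. *$x\to y$ is an edge of every such $D$ if and only if $y\in C(x)$.*

Certified edges have the same direction throughout the Markov equivalence class of $G$. The converse fails. In the graph $a\to x\leftarrow b$, $x\to y$, no correct information certifies $x\to y$.

### 3.2 Interventions

The next result does not need Gaussianity. For a density $p$ that is Markov to $D$, the intervention on $A\subseteq V$ is given by the truncated factorization

$$
p^D_A(\xi)=\prod_{v\notin A}p(\xi_v\mid \xi_{\operatorname{pa}_D(v)}).
$$

**Theorem 4 (Identification of joint interventions).** *Let $G$ be feasible, and let $p$ be a positive density with respect to a product measure that is faithful to $G$. The functions $p^D_A$, $D\in\mathcal F(G,H)$, agree almost everywhere if and only if every edge of $G$ with exactly one endpoint in $A$ is certified.*

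Competing graphs may add and reverse many edges between $A$ and its complement. The theorem says that only the edges of $G$ need to be checked.

### 3.3 Computational Limits

Unless $\mathrm P=\mathrm{NP}$, two natural extensions have no polynomial-time criterion.

**Theorem 5 (Hardness).**

1. *Let $G$ be feasible and $\Sigma$ faithful to $G$. Whether $\Theta_{xy}(\Sigma)$ is a single point depends only on $(G,H,x,y)$, and deciding it is coNP-complete.*
2. *Redefine feasibility to mean that each pair in $\mathcal I$ is d-separated given all other nodes. Given a feasible $G$ and one of its edges, it is then coNP-complete to decide whether every feasible $D\ge G$ contains that edge.*

## 4 Statistical Consequences

### 4.1 Verifiable Claims and Confidence Sets

For $\alpha\in(0,1)$, set

$$
\delta=\frac{\sqrt d+\sqrt{2\log(2/\alpha)}}{\sqrt n},\qquad \tau=\log\frac{1+\delta}{1-\delta}.
$$

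Our procedures report nothing when $\delta\ge1$. Otherwise, call the triple $(v,w\mid S)$ *detected* if $|\hat z_{vw\cdot S}|>\tau$. Let $\hat{\mathcal F}$ be the set of feasible DAGs in which every detected triple is d-connected. Let $\hat\Theta_{xy}$ be the union, over $D\in\hat{\mathcal F}$ with $Z=\operatorname{pa}_D(x)$, of the closed intervals

$$
\hat\beta_{yx\cdot Z}\pm\sinh(\tau)\,\hat\sigma_{y\cdot Z\cup\{x\}}\big/\hat\sigma_{x\cdot Z}, \tag{3}
$$

where the interval is replaced by $\{0\}$ if $y\in Z$. Finally, let $\gamma(\Sigma)$ be the smallest nonzero $|z_{vw\cdot S}|$, with $\min\emptyset=\infty$.

**Theorem 6 (Sharp honest inference).** *Let $(G,\Sigma)\in\mathcal M_H$, faithful or not.*

1. *Suppose $\delta<1$. With probability at least $1-\alpha$, we have $\mathcal F(\Sigma)\subseteq\hat{\mathcal F}$ and $\Theta_{xy}(\Sigma)\subseteq\hat\Theta_{xy}$ for all $x\neq y$. If $2\tau<\gamma(\Sigma)$, then on the same event $\hat{\mathcal F}=\mathcal F(\Sigma)$, and every point of $\hat\Theta_{xy}$ is within*
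$$
(e^{2\tau}-1)\sqrt{\Sigma_{yy}(\Sigma^{-1})_{xx}}
$$
*of $\Theta_{xy}(\Sigma)$.*
2. *Let $n$ be arbitrary. If a claim about the graph fails for some $D\in\mathcal F(\Sigma)$, every honest procedure reports it with probability at most $\alpha$. Every honest closed confidence set for $\theta_{xy}$ contains each point of $\Theta_{xy}(\Sigma)$ with probability at least $1-\alpha$.*

The margin $\gamma(\Sigma)$ affects only power. The procedure does not use it, and validity does not depend on it. Combining Theorem 6 with Section 3 gives our main statistical result.

**Corollary 7 (What NOTREKS information certifies).** *Let $(G,\Sigma)\in\mathcal M_H$ be faithful and $x\ne y$. Each claim below is verifiable if its condition holds. If the condition fails, every honest procedure reports the claim with probability at most $\alpha$, at every sample size.*

| Claim | Condition |
|---|---|
| $x\to y$ is an edge | $y\in C(x)$ |
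| $x$ is an ancestor of $y$ | $y\in K(x)$ |
| $x$ has a nonzero total effect on $y$ | $y\in K(x)$ |
| $y$ is not an ancestor of $x$ | $y\in R(K(x))$ |

*If all edges at $x$ are certified, then with probability at least $1-\alpha$ all sets $\hat\Theta_{xy}$ have diameter $O(n^{-1/2})$. Otherwise there are $y$ and $\eta>0$ such that, for every $n$, every honest confidence set for $\theta_{xy}$ has diameter at least $\eta$ with probability at least $1-2\alpha$.*

For $\mathcal I=\emptyset$, every condition in the table fails, which recovers the classical impossibility result.

### 4.2 A Decomposable Procedure

Bleile et al. (2026) point out that feasibility does not decompose over nodes, which obstructs order-based search. For the three graphical claims in Corollary 7, a decomposable relaxation loses nothing in large samples.

A *dependence list* is a set of triples $(v,w\mid S)$. By convention it also contains all triples with $v=w$. A *step* of an order is a pair $(S,v)$, where $S$ is the set of predecessors of $v$. The step is *blocked* if there is $\{w,b\}\in\mathcal I$ with $w\notin S$ such that both $(v,w\mid S)$ and $(v,b\mid\emptyset)$ are listed. This depends only on $S$ and $v$. We can therefore work in the lattice of subsets, as in unconstrained exact search (Koivisto and Sood, 2004).

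**Algorithm 1.**

1. List the detected triples.
2. Call a set *viable* if it is an initial segment of an order without blocked steps. Find all viable sets by one forward and one backward pass through the lattice. If there are none, stop.
3. Let $\hat K(x)$ consist of all $y$ such that every viable set containing $y$ contains $x$. Report that $x$ is an ancestor of these nodes.
4. Let $\hat R(x)$ consist of all $v$ such that $(v,b\mid\emptyset)$ is listed for some $b\in N(\hat K(x))$. Report that these nodes are not ancestors of $x$.
5. Report $x\to y$ if $y\in\hat K(x)\setminus\{x\}$ and $(x,y\mid S)$ is listed for every $S\subseteq V\setminus\{x,y\}$.

For $\Sigma$ faithful to $G$, let $\gamma_x$ be the smallest nonzero $|z_{vw\cdot S}|$ among triples with $v,w\in K(x)$ and triples with $S=\emptyset$ and $w\in N(K(x))$.

**Proposition 8.** *Given $\hat\Sigma$, Algorithm 1 uses $2^d\operatorname{poly}(d)$ arithmetic operations. Under every $(G,\Sigma)\in\mathcal M_H$, all its reports are true with probability at least $1-\alpha$. If the model is faithful and $\delta<1$, then on the same event the following holds for every $x$ with $2\tau<\gamma_x$: $\hat K(x)=K(x)$, $\hat R(x)=R(K(x))$, and the reported edges out of $x$ are exactly the certified ones.*

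### 4.3 Score-based Search

For a fixed $\lambda>0$, let

$$
\operatorname{BIC}(D)=n\sum_j\log\hat\sigma^2_{j\cdot\operatorname{pa}_D(j)}+\lambda|E(D)|\log n.
$$

We let the true model vary with $n$, so that it may have edges too weak to detect.

**Proposition 9 (Feasibility and fit suffice).** *Draw $n$ samples from $(D_n,\Sigma_n)\in\mathcal M_H$, where $\Sigma_n$ converges to a positive definite $\Sigma$. Let $\hat D_n$ be any feasible estimate with $\operatorname{BIC}(\hat D_n)\le\operatorname{BIC}(D_n)+o_P(n)$. Then $D_n\in\mathcal F(\Sigma)$ for large $n$, and $\mathbb P(\hat D_n\in\mathcal F(\Sigma))\to1$.*

If $\Sigma$ is faithful to $G$, such an estimate gets all certified edges and relations of $G$ right with probability tending to one. It need not be optimal or sparse.

Bleile et al. (2026) compare constrained search with two alternatives. *Edge masking* forbids only edges between the supplied pairs. *Post-selection* deletes edges from an unconstrained estimate. Both can fail where constrained search succeeds.

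**Proposition 10 (Separation from masking and post-selection).** *For $d=6$ and a single supplied pair, there are faithful models $(D,\Sigma_n)\in\mathcal M_H$ with an edge $x\to c$ such that $\theta_{xc}(D,\Sigma_n)$ has a nonzero limit and, with probability tending to one:*

1. *every BIC minimizer among feasible DAGs contains $x\to c$;*
2. *every BIC minimizer among all DAGs, or among edge-masked DAGs, contains $c\to x$.*

In the second case, the estimate and all its subgraphs assign $x$ no effect on $c$.

### 4.4 Random NOTREKS Information

Let $G_d$ be the Erdős–Rényi DAG that contains each edge $i\to j$, $i<j$, independently with probability $k/(d-1)$. Supply each pair without a trek independently with probability $q$.

**Proposition 11.** *Fix $k>0$ and $q\in(0,1]$, and put $\ell=\log(1/q)$. Then*

$$
\limsup_{d\to\infty}\frac{\mathbb E[\#\text{uncertified edges}]}{\mathbb E[\#\text{edges}]}
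\le\int_0^1\frac{2t\,dt}{1+q(e^{kt}-1)}\le\frac{\ell^2+2\ell+2}{k^2}.
$$

*The expected fraction of nodes incident to an uncertified edge is at most $(\ell^2+2\ell+2)/k+o(1)$.*

For $q=1/4$, the fraction used by Bleile et al. (2026), the integral is about $0.28$ at $k=4$ and $0.08$ at $k=8$. In large graphs with these degrees, a quarter of the available information thus makes most edge directions verifiable in expectation. With no information, none is.

## 5 Conclusion and Outlook

Under faithfulness, NOTREKS information adds nothing to the Markov equivalence class. It does make causal conclusions possible at a guaranteed level, and certified edges describe exactly which ones at faithful Gaussian distributions.

The absence of hidden variables is essential for the positive claims. With correlated errors, the same covariance matrix and the same marginal independencies arise from a graph with no directed edges. Our procedures also take exponential time, and their sufficient sample size grows linearly with $d$. It remains open when sparsity or dense information removes these costs, and whether certification stays tractable when the supplied statements have conditioning sets of bounded size.

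## Appendix A. Proofs

### A.1 Proof of Theorem 2

We use dependence lists and blocked steps as defined in Section 4.2.

**Lemma 12.** *Let $D$ be feasible, and suppose that every listed triple with distinct endpoints is d-connected in $D$. Then no topological order of $D$ has a blocked step.*

*Proof.* Suppose $(S,v)$ is blocked by $\{w,b\}$. Since $(v,w\mid S)$ is listed, (F2) gives $w\in\operatorname{de}_D(v)$. Since $(v,b\mid\emptyset)$ is listed, $v\sim_Db$. Hence $w\sim_Db$, contradicting feasibility. ∎

Write $K=K(x)$. The set $R(K)$ contains $C(x)$ and is closed under descendants, so

$$
K\setminus\{x\}\subseteq R(K). \tag{4}
$$

**Part 1.** List all d-connections of $G$. We claim that $x$ is the first node of $K$ in every order without blocked steps.

Let $v$ be the first node of $K$, and let $S$ be its set of predecessors. Then $S\cap K=\emptyset$. Every node of $K$ is reached from $x$ by a directed path inside $K$. Hence any two nodes of $K$ are joined by a path without colliders inside $K$, and $(v,w\mid S)$ is listed for every $w\in K$. If $v\ne x$, then (4) gives $\{w,b\}\in\mathcal I$ with $w\in K$ and $v\sim_Gb$. The step $(S,v)$ is then blocked, which proves the claim.

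Now let $D\in\mathcal F(G,H)$. Choose a topological order of $D$ that begins with all non-descendants of $x$. It has no blocked step by Lemma 12, so the claim gives $K\subseteq\operatorname{de}_D(x)$.

Suppose $y\in\operatorname{an}_D(x)\cap R(K)$. There is $\{w,b\}\in\mathcal I$ with $w\in K$ and $y\sim_Gb$. Then $y\sim_Db$ by (F1), and $w\in\operatorname{de}_D(y)$. Thus $w\sim_Db$, a contradiction.

**Part 2.** We use induction on $|\operatorname{ch}_G(x)|$. Since $G$ is feasible,

$$
N(\operatorname{de}_G(x))\cap\operatorname{de}_G(x)=\emptyset
\quad\text{and}\quad x\notin R(\operatorname{de}_G(x)). \tag{5}
$$

*Case 1: $C(x)=\operatorname{ch}_G(x)$.* This includes the case of no children. Here $K=\operatorname{de}_G(x)$. The set $U=V\setminus R(K)$ is closed under ancestors, and $U\cap K=\{x\}$ by (4) and (5). Add all edges $u\to x$ with $u\in U\setminus\{x\}$. The result is a DAG $D_x\geq G$ in which $x$ has descendant set $K$ and the required parents.

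Nodes outside $K$ keep their ancestors, and each $w\in K$ now has ancestor set $\operatorname{an}_G(w)\cup U$. Let $\{w,b\}\in\mathcal I$ with $w\in K$. Then $b\notin K$ by (5). The set $\operatorname{an}_G(b)$ is disjoint from $\operatorname{an}_G(w)$ by feasibility, and from $U$ because it lies in $R(K)$. So $D_x$ is feasible.

*Case 2: $C(x)\neq\operatorname{ch}_G(x)$.* Some child of $x$ lies outside $R(\operatorname{de}_G(x))$. That set is closed under descendants, so we can choose such a child $c$ that is not a descendant of any other child of $x$. No self-supporting set contains $c$. Moreover,

$$
P=\big(\operatorname{pa}_G(x)\cup\operatorname{pa}_G(c)\big)\setminus\{x\}
$$

contains no descendant of $x$. Add all edges from $P$ to $x$ and to $c$, and reverse the edge $x\to c$, which is now covered. This is the arc reversal of Shachter (1986), and it yields a DAG $G'\ge G$.

Only the parent sets of $x$ and $c$ change, and their new parents lie in $\operatorname{an}_G(c)$. Therefore nodes outside $\operatorname{de}_G(x)$ keep their ancestors, and

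$$
\operatorname{an}_{G'}(v)\subseteq\operatorname{an}_G(v)\cup\operatorname{an}_G(c)\qquad\text{for all }v. \tag{6}
$$

Let $b\in N(\operatorname{de}_G(x))$. By (5), $b$ keeps its ancestors. By the choice of $c$, none of them lies in $\operatorname{an}_G(c)$. So (6) and (F1) give

$$
v\sim_{G'}b\iff v\sim_Gb\qquad\text{for all }v.
$$

Pairs with no endpoint in $\operatorname{de}_G(x)$ are unaffected, so $G'$ is feasible. The equivalence also shows that $R(L)$ is the same in $G$ and $G'$ whenever $L\subseteq\operatorname{de}_G(x)$.

The children of $x$ in $G'$ are $\operatorname{ch}_G(x)\setminus\{c\}$. Every added or removed edge has its tail in $P\cup\{x,c\}$, and none of these nodes descends from a remaining child. Hence the remaining children keep their descendants. It follows that $x$ has the same self-supporting sets in $G$ and $G'$, and therefore the same sets $K$ and $R(K)$. Induction gives the required graph in $\mathcal F(G',H)\subseteq\mathcal F(G,H)$. ∎

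### A.2 Proof of Corollary 3

Parts 1 and 2 are immediate from Theorem 2.

If $y\in C(x)$, then in every $D\in\mathcal F(G,H)$ the node $y$ is adjacent to $x$ by (F1) and is a descendant of $x$. So $D$ contains $x\to y$.

Conversely, suppose every $D$ contains $x\to y$. Taking $D=G$ and $D=D_x$ gives $y\in\operatorname{ch}_G(x)\cap K(x)$. By (4), the set $C(x)\cup\{y\}$ is self-supporting, so $y\in C(x)$. ∎

### A.3 Proof of Theorem 4

We follow the sequences of (F3), which stay in $\mathcal F(G,H)$. Adding an edge changes no factor of $p^D_A$, by the Markov property.

Consider the reversal of a covered edge $u\to v$, and let $Z$ be the set of proper ancestors of $u$ before the reversal. The set $Z$ is closed under ancestors in both graphs, and it is the set of proper ancestors of $v$ after the reversal. The factors of $u$ and $v$ change from

$$
p(\xi_u\mid\xi_Z),\ \ p(\xi_v\mid\xi_u,\xi_Z)
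\qquad\text{to}\qquad
p(\xi_u\mid\xi_v,\xi_Z),\ \ p(\xi_v\mid\xi_Z).
$$

If both or neither of $u,v$ lie in $A$, then $p_A^D$ is unchanged. If exactly one does, positivity shows that it is unchanged if and only if $X_u\perp\!\!\!\perp X_v\mid X_Z$.

Suppose all edges of $G$ between $A$ and its complement are certified, and exactly one of $u,v$ lies in $A$. Assume that $G$ has a path between $u$ and $v$ that is open given $Z$. This path contains an edge $a\to b$ between $A$ and its complement. The node $a$ is an endpoint or a non-collider, so $a\notin Z$. Following the path from $a$ through $b$ to the first collider or endpoint shows that $b$ has a $G$-descendant $w\in Z\cup\{u,v\}$.

Since $a\to b$ is certified, $w\in K(a)\setminus\{a\}$. By Theorem 2, $a$ is a proper ancestor of $w$ both before and after the reversal. But in at least one of these graphs, all proper ancestors of $w$ lie in $Z$. This contradicts $a\notin Z$. So $Z$ d-separates $u$ and $v$ in $G$, and no step changes $p^D_A$.

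Conversely, let $u\to v$ be an uncertified edge with exactly one endpoint in $A$. By Corollary 3, some $D\in\mathcal F(G,H)$ does not contain it. The sequence from $G$ to $D$ must then reverse it at some step. Since $u$ and $v$ are adjacent in $G$, they are dependent given $Z$ by faithfulness. That step changes $p^D_A$. ∎

### A.4 Proof of Theorem 5

In both parts, one can check in polynomial time whether a given DAG $D$ is feasible and, by (F2), whether $G\le D$.

**Part 1, membership.** By (2), a step of (F3) can change $\theta_{xy}$ only if it reverses a covered edge between $x$ and some node $v$. Let $Z$ be as in Section A.3. Up to sign, the change is $0$ if $y\in Z$ and $\beta_{vx\cdot Z}$ if $y=v$. Otherwise it is

$$
\beta_{yx\cdot Z}-\beta_{yx\cdot Z\cup\{v\}}=\beta_{vx\cdot Z}\,\beta_{yv\cdot Z\cup\{x\}}.
$$

By faithfulness, whether the change vanishes is decided by d-separation in $G$. Thus $|\Theta_{xy}(\Sigma)|>1$ if and only if some $D\in\mathcal F(G,H)$ has a covered edge whose reversal changes the effect. This condition is graphical, and $D$ is a witness that can be checked in polynomial time.

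**Part 1, hardness.** We adapt the reduction for paths with forbidden pairs (Gabow et al., 1976). Given a 3-CNF formula with $m$ clauses, form layers $\{x\},L_1,\dots,L_m,\{y\}$, where $L_j$ contains the literal occurrences of clause $j$. These nodes are the sources of $G$. For each two nodes in consecutive layers, add a sink with exactly these two parents. Let $\mathcal I$ consist of the pairs of complementary occurrences. Then $G$ is feasible and $\theta_{xy}(G,\Sigma)=0$. We show that $\Theta_{xy}(\Sigma)\ne\{0\}$ if and only if the formula is satisfiable.

Suppose $\theta_{xy}(D,\Sigma)\neq0$ for some $D\in\mathcal F(G,H)$, and put $Z=V\setminus\operatorname{de}_D(x)$. By (2), $y\notin Z$ and $G$ has a path from $x$ to $y$ that is open given $Z$. The sources on this path lie outside $Z$, so they have the common ancestor $x$ in $D$. Hence no two of them are complementary. The path meets every layer, so the formula is satisfiable.

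Conversely, take a satisfying assignment and choose a true occurrence in each clause. Let $Q$ consist of these occurrences, $x$, $y$, and the sinks joining consecutive ones. No edge of $G$ enters $Q$ from outside. Replace $G[Q]$ by a complete DAG ordered with the sinks first, then $x$, then the other nodes. Call the result $D$.

All complete DAGs on $Q$ give graphs with the same skeleton and unshielded colliders, and one of these graphs contains $G$. So $G\le D$. Occurrences outside $Q$ remain sources, nodes in $Q$ have their ancestors in $Q$, and $Q$ contains no pair of $\mathcal I$. So $D$ is feasible. The parents of $x$ in $D$ are the sinks in $Q$, and they open the chosen path in $G$. By faithfulness, $\theta_{xy}(D,\Sigma)\neq0$.

**Part 2.** A feasible $D\ge G$ without the edge is a witness, so the problem is in coNP. We reduce from the chordal sandwich problem. Given undirected graphs $\Gamma_1\subseteq\Gamma_2$ on a set $U$, it asks for a chordal $\Gamma$ with $\Gamma_1\subseteq\Gamma\subseteq\Gamma_2$. It is NP-complete (Bodlaender et al., 1992; Golumbic et al., 1995).

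For an order of $U$, the *fill graph* joins two nodes if they are connected by a path whose interior nodes all come after both. Fill graphs are chordal. Every chordal graph has an order in which it is its own fill graph and the earlier neighbors of each node form a clique (Rose et al., 1976).

Let $G$ have sources $U$. For each edge of $\Gamma_1$, add a node whose parents are its two endpoints, and let $W$ be the set of these nodes. Add a node $y$ with parent set $W$ and a node $t$ with parent $y$.

Let $M$ be the undirected graph consisting of the edge $ty$, a clique on $W\cup\{y\}$, all edges between $W$ and $U$, and $\Gamma_2$. Let $\mathcal I$ be its set of non-edges. A DAG is now feasible if and only if its moral graph is contained in $M$. In particular, $G$ is feasible. By (F1), it suffices to show that some feasible $D\ge G$ contains $t\to y$ if and only if a chordal sandwich exists.

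Suppose $D$ does. No other node is a parent of $y$, since it would be joined to $t$ in the moral graph. So $y$ is a parent of every node of $W$, by (F1). No node of $U$ is a parent of a node of $W$, since it would be joined to $y$. Hence $D$ has a topological order that begins with $t,y,W$.

Let $u$ precede $u'$ in $U$, and suppose they are joined in the fill graph of $\Gamma_1$ for this order. Then they are d-connected in $G$ given the other predecessors of $u'$. By (F2), $D$ contains $u\to u'$. So the fill graph lies in $\Gamma_2$ and is a chordal sandwich.

Conversely, let $\Gamma$ be a chordal sandwich, and order $U$ as described above. Let $D$ consist of $t\to y$, all edges from $y$ to $W$, a complete DAG on $W$, all edges from $W$ to $U$, and $\Gamma$ oriented along the order. Its moral graph lies in $M$.

In $G$, any set containing $y$ separates $t$ from the remaining nodes, and any set containing $W$ separates the remaining nodes of $U$ from $\{t,y\}$. Given $W$, d-separation within $U$ is separation in $\Gamma_1$. The earlier $\Gamma$-neighbors of a node separate it from its other predecessors in $\Gamma$, and hence in $\Gamma_1$. So $G\le D$ by (F2). ∎

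### A.5 Proofs of Theorem 6 and Corollary 7

With probability at least $1-2e^{-s^2/2}$, the singular values of an $n\times d$ standard Gaussian matrix with $n\ge d$ lie within $\sqrt d+s$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). So for $\delta<1$, the event

$$
\mathcal E=\big\{(1-\delta)^2\Sigma\preceq\hat\Sigma\preceq(1+\delta)^2\Sigma\big\}
$$

has probability at least $1-\alpha$.

**Lemma 13.** *On $\mathcal E$, we have $\big||\hat z_{vw\cdot S}|-|z_{vw\cdot S}|\big|\le\tau$ for all triples, and each interval (3) contains $\beta_{yx\cdot Z}$.*

*Proof.* The inequalities defining $\mathcal E$ pass to principal submatrices, to Schur complements, and through invertible linear changes of variables.

Consider a positive definite $2\times2$ matrix with correlation $\rho$ and eigenvalues $\lambda_1\ge\lambda_2$. The inequality between the arithmetic and geometric means of its diagonal entries gives $1-\rho^2\ge4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$. Equivalently, $e^{2|\operatorname{artanh}\rho|}\le\lambda_1/\lambda_2$, with equality when the diagonal entries agree.

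Scale $X_v$ and $X_w$ so that their population covariance matrix given $X_S$ has unit diagonal. Its condition number is then $e^{2|z|}$. On $\mathcal E$, the sample version has condition number at most $e^{2\tau}e^{2|z|}$. Hence $|\hat z|\le|z|+\tau$. Exchanging the two matrices gives $|z|\le|\hat z|+\tau$.

Now apply this to $X_x$ and $X_y-\beta_{yx\cdot Z}X_x$, which are uncorrelated given $X_Z$. Their sample value $\hat z$ satisfies $|\hat z|\le\tau$ and

$$
\sinh\hat z=(\hat\beta_{yx\cdot Z}-\beta_{yx\cdot Z})\,\hat\sigma_{x\cdot Z}\big/\hat\sigma_{y\cdot Z\cup\{x\}}.
$$

This proves the second statement. ∎

**Theorem 6, part 1.** Work on $\mathcal E$. By Lemma 13, no triple with $z=0$ is detected, and the intervals cover their coefficients. This gives both inclusions.

If $2\tau<\gamma(\Sigma)$, every triple with $z\ne0$ is detected. For $D\in\hat{\mathcal F}$, all d-separated triples then have zero partial correlation, so $\Sigma$ is Markov to $D$. Each interval (3) has length at most

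$$
2\sinh(\tau)\,e^\tau\,\frac{\sigma_{y\cdot Z\cup\{x\}}}{\sigma_{x\cdot Z}}\le(e^{2\tau}-1)\sqrt{\Sigma_{yy}(\Sigma^{-1})_{xx}},
$$

and it contains a point of $\Theta_{xy}(\Sigma)$.

**Theorem 6, part 2.** Let $D\in\mathcal F(\Sigma)$, and choose $\Sigma_m\to\Sigma$ faithful to $D$. For fixed $n$, the laws of the samples converge in total variation. A claim that fails for $D$ is reported with probability at most $\alpha$ under each $\Sigma_m$, and hence under $\Sigma$.

Similarly, under $\Sigma$ an honest confidence set contains $\theta_m=\theta_{xy}(D,\Sigma_m)$ with probability at least $1-\alpha-o(1)$. By the reverse Fatou lemma, with probability at least $1-\alpha$ it contains $\theta_m$ for infinitely many $m$. Being closed, it then contains the limit $\theta_{xy}(D,\Sigma)$. ∎

**Corollary 7.** The three graphical rows follow from Corollary 3 and Theorem 6, by reporting what holds throughout $\hat{\mathcal F}$.

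For the row on nonzero effects, let $y\in K(x)$ and $D\in\mathcal F(G,H)$. The set $Z=V\setminus\operatorname{de}_D(x)$ is disjoint from $K(x)$, so a directed path from $x$ to $y$ in $G[K(x)]$ is open given $Z$. By faithfulness, $0\notin\Theta_{xy}(\Sigma)$. Hence $0\notin\hat\Theta_{xy}$ on $\mathcal E$ for large $n$. If $y\notin K(x)$, the effect vanishes throughout the model of $D_x$, and the proof of Theorem 6(2) applies.

If all edges at $x$ are certified, Theorem 4 with $A=\{x\}$ shows that each $\Theta_{xy}(\Sigma)$ is a single point. Theorem 6(1) then gives the rate.

Otherwise, let $y$ be the other endpoint of an uncertified edge at $x$. By (F1) and Corollary 3, some member of $\mathcal F(G,H)$ contains $y\to x$ and another contains $x\to y$. The effect of $x$ on $y$ is zero in the first. It is nonzero in the second by (2) and faithfulness, since $x$ and $y$ are adjacent in $G$. By Theorem 6(2), the closure of an honest confidence set contains both values with probability at least $1-2\alpha$. ∎

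### A.6 Proof of Proposition 8

There are at most $d^22^d$ triples and $d2^d$ steps, and each takes polynomially many operations. Nothing is reported when $\delta\geq1$, so assume $\delta<1$ and work on $\mathcal E$.

Let $D\in\mathcal F(\Sigma)$. Every detected triple is d-connected in $D$. By Lemma 12, the set $V\setminus\operatorname{de}_D(x)$ is viable, so $\hat K(x)\subseteq\operatorname{de}_D(x)$. An ancestor of $x$ in $\hat R(x)$ would create a forbidden trek, as in Section A.1. A reported edge joins nodes that no set d-separates in $D$, and it points to a descendant. So all reports hold in every $D\in\mathcal F(\Sigma)$, including $G$.

Now suppose the model is faithful and $2\tau<\gamma_x$. Taking $D=D_x$ gives $\hat K(x)\subseteq K(x)$. Every triple used to prove the claim in Part 1 of Section A.1 is listed. So $x$ is first in $K(x)$ in every order without blocked steps, and $K(x)\subseteq\hat K(x)$.

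For $b\in N(K(x))$, the triple $(v,b\mid\emptyset)$ is listed exactly when $v\sim_Gb$. Hence $\hat R(x)=R(K(x))$. For $y\in C(x)$, all triples $(x,y\mid S)$ are detected, so $x\to y$ is reported. No other edge out of $x$ is reported, by Corollary 3. ∎

### A.7 Proofs of Propositions 9 and 10

Put $\Delta_D(\Sigma)=\sum_j\log\sigma^2_{j\cdot\operatorname{pa}_D(j)}-\log\det\Sigma$. This is twice the Kullback–Leibler divergence from $\mathcal N(0,\Sigma)$ to the model of $D$. It is continuous and nonnegative, and it vanishes exactly when $\Sigma$ is Markov to $D$. Up to a term that does not depend on $D$,

$$
\operatorname{BIC}(D)=n\Delta_D(\hat\Sigma)+\lambda|E(D)|\log n.
$$

**Proposition 9.** There are finitely many DAGs, and $\Delta_{D_n}(\Sigma_n)=0$. So $\Delta_{D_n}(\Sigma)=0$ for large $n$. Since $\hat\Sigma\to\Sigma$ in probability, $\Delta_{D_n}(\hat\Sigma)\to0$ in probability. The assumption on the score gives $\Delta_{\hat D_n}(\hat\Sigma)\to0$ in probability. By finiteness again, $\Delta_{\hat D_n}(\Sigma)=0$ with probability tending to one. ∎

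**Proposition 10.** Take a Gaussian distribution faithful to

$$
b\to u\to c\leftarrow h\to x,\qquad w_1\to x\leftarrow w_2.
$$

Let $\Sigma$ be its margin on the six nodes other than $h$, and let $\mathcal I=\{\{x,b\}\}$. The auxiliary node $h$ serves only to define $\Sigma$. By d-separation, $\Sigma$ is Markov to both

$$
\begin{aligned}
D:&\quad b\to u\to c,\quad x\to c,\quad w_i\to x,\quad w_i\to c\quad(i=1,2),\\
D':&\quad c\to u\to b,\quad c\to x,\quad u\to x,\quad w_i\to x\quad(i=1,2).
\end{aligned}
$$

The DAG $D$ is feasible, and $\theta_{xc}(D,\Sigma)=\beta_{cx\cdot\{w_1,w_2\}}\ne0$. The DAG $D'$ has six edges, none of them between $x$ and $b$.

Let $\Sigma$ be Markov to a DAG $\tilde D$. The five pairs $bu$, $uc$, $cx$, $xw_1$, $xw_2$ are dependent given every set, so they are adjacent in $\tilde D$. The nodes $c$ and $w_i$ are dependent given every set containing $x$. If $\tilde D$ contains $x\to c$, then in a topological order $x$ precedes the later of $c$ and $w_i$, so these two are adjacent by (F2). In that case $\tilde D$ has at least seven edges. If instead $\tilde D$ contains $c\to x$, it is infeasible, because $c$ and $b$ are marginally dependent.

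Sample from $\Sigma$. If $\Sigma$ is Markov to $\tilde D$, then $n\Delta_{\tilde D}(\hat\Sigma)=O_P(1)$, since it is at most the likelihood ratio statistic for the simple hypothesis $\Sigma$. Otherwise it grows linearly in $n$. So, with probability tending to one, every BIC minimizer over a class containing $D'$ is a DAG with at most six edges to which $\Sigma$ is Markov. Such a DAG contains $c\to x$.

Finally, choose $\Sigma_n\to\Sigma$ faithful to $D$ so that the laws of $n$ samples from $\Sigma_n$ and $\Sigma$ are within $1/n$ in total variation. Statement 2 transfers to $\Sigma_n$. Statement 1 follows from Proposition 9, since every member of $\mathcal F(\Sigma)$ contains $x\to c$. ∎

### A.8 Proof of Proposition 11

Put $p=k/(d-1)$. Fix $x<c$ and condition on the edge $x\to c$. Let $A$ be the set of proper ancestors of $c$ in $G_d-x$. Let $B$ be the event that some parent $u\neq x$ of $c$ satisfies $u\sim x$.

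Outside $B$, no $a\in A$ has a trek to $x$, because $a$ is an ancestor of such a parent $u$. If one of the pairs $\{x,a\}$ is supplied, then $\{c\}$ is self-supporting. Hence

$$
\mathbb P(x\to c\text{ is uncertified}\mid x\to c)\le\mathbb E(1-q)^{|A|}+\mathbb P(B).
$$

Treks between nodes before $c$ are independent of the edges into $c$. So $\mathbb P(B)\le p\,\mathbb E|\{u\ne x:u\sim x\}|$. The expected number of pairs joined by a trek is at most $d\,e^{2k+k^2}$ (Bleile et al., 2026, Appendix A.3). Summing $p\,\mathbb P(B)$ over all $x<c$ therefore gives at most $2p^2d^2e^{2k+k^2}=O(1)$.

Reveal $A$ by scanning the nodes $c-1,\dots,1$, skipping $x$. When $m$ nodes have been found, counting $c$, the next node joins with probability $1-(1-p)^m$. The waiting times are independent and geometric. Divided by $d$, they converge to exponential variables with rates $km$. So if $c/d\to t$, then $|A|+1$ converges in law to the state at time $t$ of a Yule process of rate $k$. That state is geometric with parameter $e^{-kt}$, and thus

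$$
\mathbb E(1-q)^{|A|}\to\sum_{j\ge0}e^{-kt}(1-e^{-kt})^j(1-q)^j=\frac1{1+q(e^{kt}-1)}.
$$

The law of $|A|$ does not depend on $x$. Multiply by $p(c-1)$, sum over $c$, and divide by the expected number of edges, $kd/2$. Dominated convergence gives the first inequality.

For the second, substitute $s=kt$ and use $1+q(e^s-1)\ge\max\{1,qe^s\}$. The integral is at most

$$
\frac2{k^2}\left(\int_0^\ell s\,ds+\int_\ell^\infty se^{\ell-s}\,ds\right)=\frac{\ell^2+2\ell+2}{k^2}.
$$

Each uncertified edge has two endpoints, which gives the statement about nodes. ∎
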